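\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\title{\textbf{Constrained Linear-Quadratic Large-Population Problem with Partial Information: Covariance Approach and Sharp Conditions for Global Solvability}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the partial information linear-quadratic mean-field game of Li, Nie and Wu. Controls lie in a closed convex set, deviations from the state average are penalized, and the diffusion depends on the state and the control. Their $\varepsilon$-Nash equilibrium theorem requires dissipative dynamics and small control coefficients. We remove both requirements in two cases: when the average enters the dynamics only through the drift, with a nonnegative scalar coefficient, and when the diffusion has no term in the agent's own state. In each case the consistency condition system has a solution for every horizon and every nonempty closed convex constraint, bounded or not, and every solution gives a decentralized $O(N^{-1/2})$-Nash equilibrium. The first case follows from a criterion which also contains the earlier theorem. Both structural conditions are necessary if solvability is required for all choices of the other, possibly time-dependent, data. In the same sense, unique solvability holds exactly when the average is absent from the dynamics. The main tool is a covariance inequality between the optimal state and its adjoint. As an application, the constrained inter-bank borrowing and lending model has decentralized approximate equilibria for all admissible values of its parameters.
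\end{abstract}

\section{Introduction}

In a large-population system, each agent has little influence on the others but responds to their average. The mean-field game (MFG) method of Lasry and Lions \cite{LL} and Huang, Malham\'e and Caines \cite{HMC} freezes this average, solves the control problem of one agent, and requires the solution to reproduce the frozen quantity. The last requirement is the consistency condition (CC). In linear-quadratic (LQ) models without constraints it can be studied through Riccati equations. When the control must lie in a closed convex set $\Gamma$, it becomes a nonlinear mean-field forward-backward stochastic differential equation (MF-FBSDE), whose solvability is the main difficulty.

Hu, Huang and Li \cite{HHL} proved unique solvability under full information when the diffusion contains neither the state nor the average. The adjoint process then has mean zero, and a monotonicity argument applies. Hu, Huang and Nie \cite{HHN} treated constrained games with a major agent by the discounting method of Pardoux and Tang \cite{PT}. The work closest to ours is that of Li, Nie and Wu \cite{LNW}, who allow partial information and general linear diffusion coefficients. In the notation of Section~\ref{sec:pf}, their Theorems 3.3 and 3.4 give a unique solution of the CC system, and an $\varepsilon$-Nash equilibrium, provided that
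\begin{equation}\label{old}
\begin{gathered}
4\lambda^*<-2|F|-6|C|^2-6|\widetilde C|^2-5|H|^2-5|\widetilde H|^2,\\
|B|,\ |D|,\ |\widetilde D|,\ |R^{-1}|\ \text{ are sufficiently small.}
\end{gathered}
\end{equation}
Here $\lambda^*$ is the largest eigenvalue of $(A+A^\top)/2$. The system must therefore be strongly stable, and the control must be weak and expensive.

Other global results use monotonicity or compactness. Monotonicity conditions, as in Ahuja \cite{Ah} and Bensoussan, Huang, Tang and Yam \cite{BHTY}, give uniqueness together with existence. They cannot cover our first class of games, in which uniqueness can fail. Carmona and Delarue \cite{CD} use Schauder's theorem under a weak mean-reverting assumption, with constant volatility. Lacker \cite{La} allows controlled volatility, but his growth assumptions exclude LQ costs with unbounded controls, and he gives an LQ game without a solution. Fontana, Martini and Pham \cite{FMP} recently solved unconstrained LQ games with Volterra dynamics on arbitrary horizons. They assume a sign condition on the interaction and no control in the diffusion, and their cost has no cross term between the state and the mean. For the related mean-field control problem with input constraints, see Li, Li, Li and Luo \cite{LLLL}.

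The following model shows why \eqref{old} should be removed. It was proposed in \cite{LNW} as an extension of the model of Carmona, Fouque and Sun \cite{CFS}.

\begin{example}[Inter-bank borrowing and lending]\label{ex}
The log-reserve of bank $i$ starts at $x$ and satisfies
\[
dx_i=[Ax_i+a(x^{(N)}-x_i)+Bu_i+b]dt+[Cx_i+Du_i+\sigma]dW_i+[\widetilde Du_i+\widetilde\sigma]d\widetilde W_i,
\]
where $x^{(N)}$ is the average of the $N$ log-reserves and $a\ge0$ is the rate of inter-bank exchange. The noise $\widetilde W_i$ is unobserved. The bank chooses its rate $u_i\ge0$ of borrowing from the central bank so as to minimize
\[
\frac12\E\Big\{\int_0^T[\epsilon(x_i-x^{(N)})^2+ru_i^2]dt+c\,(x_i(T)-x^{(N)}(T))^2\Big\},\qquad \epsilon,c\ge0,\quad r>0.
\]
Here \eqref{old} means that $2A<a-3C^2$ and that $B,D,\widetilde D,1/r$ are small.
\end{example}

Our contributions are the following. Below, $F$ is the coefficient of the average in the drift, $H,\widetilde H$ are its coefficients in the diffusion, and $C,\widetilde C$ are those of the agent's own state in the diffusion. The coefficients are bounded and deterministic, the state weights are nonnegative, and the control weight is uniformly positive.
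\begin{itemize}
\item If $H=\widetilde H=0$ and $F=\delta(t)I$ with $\delta\ge0$, or if $C=\widetilde C=0$, the CC system is solvable for every horizon and every nonempty closed convex $\Gamma$. No smallness or dissipativity is needed, and each solution yields an $O(N^{-1/2})$-Nash equilibrium. The first case and \eqref{old} are both instances of one criterion (Theorem~\ref{main} and Proposition~\ref{contain}).
\item The first condition describes exactly those $(F,H,\widetilde H)$ for which the CC system is solvable for all remaining data. The second describes exactly the pairs $(C,\widetilde C)$ with this property. The only triple $(F,H,\widetilde H)$ giving unique solvability for all remaining data is zero (Theorem~\ref{sharp}). In these statements the remaining data may depend on time.
\item Solvability of the CC system is also necessary for the existence of decentralized $\varepsilon_N$-Nash equilibria with $\varepsilon_N\to0$ and controls bounded in $L^2$ (Theorem~\ref{nash}). The two characterizations of solvability therefore apply to such equilibria as well.
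\end{itemize}

The existence proof rests on the fact that the optimal state and its adjoint, with our sign convention, have nonnegative covariance for every frozen mean. This reflects the monotonicity of the decoupling field of a convex control problem, and its proof uses the duality computation of Peng and Wu \cite{PW}; compare also \cite{Ah}. The exponential weight in our energy estimate comes from \cite{PT}. The new observation is that a weight which cancels the mean-field drift leaves precisely this covariance as its remainder, with a favorable sign when $\delta\ge0$.

Section~\ref{sec:pf} sets up the problem. Section~\ref{sec:main} states the results and proves existence, the $\varepsilon$-Nash property and necessity, in that order. Section~\ref{sec:app} returns to Example~\ref{ex}, and Section~\ref{sec:con} concludes. The comparison with \eqref{old} is proved in the Appendix.

\section{Problem Formulation}\label{sec:pf}

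Fix $T>0$. Let $W_i^1=W_i$ and $W_i^2=\widetilde W_i$, $1\le i\le N$, be independent scalar Brownian motions. Let $\mathcal G_t^i$ be the augmented filtration of $W_i^1$, and $\mathcal G_t$ that of $(W_1^1,\dots,W_N^1)$.

We use $|\cdot|$ for Euclidean and operator norms, and $\|\cdot\|_\infty$ for their essential suprema on $[0,T]$. Put $|v|_M^2=\la Mv,v\ra$ and $\|u\|^2=\E\int_0^T|u|^2dt$. \emph{A bar always denotes expectation:} $\bar\xi=\E\xi$. For random vectors we write $\Cov(\xi,\eta)=\E\la\xi-\bar\xi,\eta\ra$ and $\Var\xi=\Cov(\xi,\xi)$. Time arguments are often omitted, and sums over $\nu$ run over $\{1,2\}$.

With $x^{(N)}=\frac1N\sum_jx_j$, the state of agent $i$ satisfies
\begin{equation}\label{state}
\begin{aligned}
dx_i={}&[Ax_i+Bu_i+Fx^{(N)}+b]dt\\
&+\sum_\nu[C_\nu x_i+D_\nu u_i+H_\nu x^{(N)}+\sigma_\nu]dW_i^\nu,\qquad x_i(0)=x\in\R^n.
\end{aligned}
\end{equation}
The coefficients with $\nu=1$ are called $C,D,H,\sigma$ in \cite{LNW}, and those with $\nu=2$ are called $\widetilde C,\widetilde D,\widetilde H,\widetilde\sigma$. The cost of agent $i$ is
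\begin{equation}\label{cost}
\mathcal J_i(u_i,u_{-i})=\frac12\E\Big\{\int_0^T\big[|x_i-x^{(N)}|_Q^2+|u_i|_R^2\big]dt+|x_i(T)-x^{(N)}(T)|_G^2\Big\}.
\end{equation}
Let $\Gamma\subseteq\R^m$ be nonempty, closed and convex. The centralized and decentralized strategy sets are $\mathcal U^c=L^2_{\mathcal G}(0,T;\Gamma)$ and $\mathcal U^{d,i}=L^2_{\mathcal G^i}(0,T;\Gamma)$. They consist of square-integrable progressively measurable processes.

\medskip
\noindent\textbf{Problem (LP).} Each agent $i$ minimizes \eqref{cost} over $\mathcal U^c$, subject to \eqref{state}.

\begin{definition}
A profile $(u_1,\dots,u_N)\in(\mathcal U^c)^N$ is an \emph{$\varepsilon$-Nash equilibrium} if $\mathcal J_i(u_i,u_{-i})\le\mathcal J_i(u',u_{-i})+\varepsilon$ for all $i$ and all $u'\in\mathcal U^c$. It is \emph{decentralized} if $u_i\in\mathcal U^{d,i}$ for all $i$.
\end{definition}

The following assumptions of \cite{LNW} are in force throughout.

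\smallskip
(H1) The coefficients $A,F,C_\nu,H_\nu$ (in $\R^{n\times n}$), $B,D_\nu$ (in $\R^{n\times m}$) and $b,\sigma_\nu$ (in $\R^n$) are deterministic, bounded and measurable on $[0,T]$.

\smallskip
(H2) The weights $Q,R$ are deterministic, bounded, measurable and symmetric, and $G$ is a symmetric matrix. Moreover $Q\ge0$, $G\ge0$, and $R\ge r_0I$ for some $r_0>0$.

\section{$\varepsilon$-Nash Equilibrium for Problem (LP)}\label{sec:main}

\subsection{Consistency Condition System and Main Results}

Consider a generic agent with noise $W=(W^1,W^2)$. Let $\mathcal W_t$ be the augmented filtration of $W^1$, and put
\[
\mathcal H=L^2_{\mathcal W}(0,T;\R^m),\qquad\mathcal U=L^2_{\mathcal W}(0,T;\Gamma),\qquad\mathcal X=C([0,T];\R^n).
\]

\noindent\textbf{Problem (LLP).} Given $l\in\mathcal X$, minimize over $u\in\mathcal U$ the functional
\[
J(u;l)=\frac12\E\Big\{\int_0^T\big[|z-l|_Q^2+|u|_R^2\big]dt+|z(T)-l(T)|_G^2\Big\},
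\]
where $z$ is the forward component of
\begin{equation}\label{fb}
\left\{\begin{aligned}
dz&=[Az+Bu+Fl+b]dt+\sum_\nu[C_\nu z+D_\nu u+H_\nu l+\sigma_\nu]dW^\nu,\\
dy&=-\Big[A^\top y+\sum_\nu C_\nu^\top k_\nu+Q(z-l)\Big]dt+\sum_\nu k_\nu dW^\nu,\\
z(0)&=x,\qquad y(T)=G(z(T)-l(T)).
\end{aligned}\right.
\end{equation}
Solutions are square integrable and adapted to $W$. The adjoint $(y,k)$, with $k=(k_1,k_2)$, is the negative of the one in \cite{LNW}. Set
\[
\beta=B^\top y+\sum_\nu D_\nu^\top k_\nu,\qquad\hat\beta(t)=\E[\beta(t)\,|\,\mathcal W_t].
\]
If $z'$ is the state under another control $u'$, It\^o's formula for $\la z'-z,y\ra$ identifies the linear term in the expansion of $J$. Thus the gradient of $J(\cdot\,;l)$ on $\mathcal H$ is $Ru+\hat\beta$, and
\begin{equation}\label{convex}
J(u';l)\ge J(u;l)+\E\int_0^T\Big[\la Ru+\beta,u'-u\ra+\frac12|u'-u|_R^2\Big]dt.
\end{equation}
This inequality also holds if $u'$ is adapted to a larger filtration for which $W$ is a Brownian motion.

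By strong convexity, Problem (LLP) has a unique minimizer. It is characterized by
\begin{equation}\label{proj}
u=\mathbf P_\Gamma[-R^{-1}\hat\beta],
\end{equation}
where $\mathbf P_\Gamma$ is the projection onto $\Gamma$ for the norm $|\cdot|_{R(t)}$. Equivalently, $\la Ru+\hat\beta,\alpha-u\ra\ge0$ for all $\alpha\in\Gamma$, $dt\otimes d\mathbb P$-a.e. If a $\sigma$-field $\mathcal K$ is independent of $W$, then $\E[\beta(t)\,|\,\mathcal W_t\vee\mathcal K]=\hat\beta(t)$. The minimizer therefore satisfies
\begin{equation}\label{vi}
\E\la Ru(t)+\beta(t),\alpha(t)-u(t)\ra\ge0\quad\text{for a.e. }t,
\end{equation}
for every square-integrable $\Gamma$-valued process $\alpha$ adapted to $\mathcal W_t\vee\mathcal K$.

The \emph{CC system} is the MF-FBSDE
\begin{equation}\label{cc}
\eqref{fb}\ \text{and}\ \eqref{proj},\quad\text{with } l=\bar z.\tag{CC}
\end{equation}
This is the Hamiltonian type CC system of \cite{LNW}.

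To state our general criterion, let $(z^\circ,y^\circ,k^\circ)$ solve \eqref{fb} with a prescribed $u\in\mathcal H$, with $l=\bar z^\circ$, and with $x=b=\sigma_\nu=0$. This linear system is decoupled, and its solution is a bounded linear function of $u$. For a bounded measurable $\delta:[0,T]\to[0,\infty)$, put $w(t)=\exp(-\int_0^t\delta\,ds)$ and
\[
\mathcal Q_\delta(u)=\int_0^Tw\Big[\la(F-\delta I)\bar z^\circ,\bar y^\circ\ra+\sum_\nu\la H_\nu\bar z^\circ,\bar k^\circ_\nu\ra\Big]dt.
\]
The next condition will give existence, and the one after it uniqueness.

\smallskip
(H3) For some such $\delta$ and some $\kappa\in[0,1)$, we have $\mathcal Q_\delta(u)\le\kappa\,\E\int_0^Tw|u|_R^2dt$ for all $u\in\mathcal H$.

\smallskip
(H4) Condition (H3) holds with $\mathcal Q_\delta(u)-\int_0^Tw\delta\Cov(z^\circ,y^\circ)dt$ in place of $\mathcal Q_\delta(u)$.

\begin{theorem}\label{main}
Let \textup{(H1)} and \textup{(H2)} hold, and let $\Gamma$ be any nonempty closed convex set. Assume one of the following:
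\begin{itemize}
\item[\textup{(a)}] $H_1=H_2=0$ and $F=\delta(t)I$ with $\delta\ge0$; or, more generally, \textup{(H3)} holds;
\item[\textup{(b)}] $C_1=C_2=0$; or, more generally, $\|C_1\|_\infty+\|C_2\|_\infty\le c_0$, where $c_0>0$ depends on the other data.
\end{itemize}
Then \eqref{cc} has a solution. For every solution, the copies $u_i^*$ of $u$ driven by $(W_i^1,W_i^2)$ form a decentralized $\varepsilon$-Nash equilibrium of Problem \textup{(LP)}, with $\varepsilon=O(N^{-1/2})$. If \textup{(H4)} also holds, the solution is unique.
\end{theorem}

In the first situation of (a) we have $\mathcal Q_\delta=0$, so (H3) holds whatever the size of the other coefficients. The next proposition, proved in the Appendix, shows that Theorem~\ref{main} contains Theorems 3.3 and 3.4 of \cite{LNW}, including the independence of their threshold from $T$.

\begin{proposition}\label{contain}
Let $\lambda^*$ be the essential supremum of the largest eigenvalue of $(A+A^\top)/2$, and suppose that
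\begin{equation}\label{diss}
4\lambda^*+2\|F\|_\infty+\sum_\nu\big[(\|C_\nu\|_\infty+\|H_\nu\|_\infty)^2+\|C_\nu\|_\infty^2\big]<0.
\end{equation}
Put $\varrho=\|B\|_\infty+\|D_1\|_\infty+\|D_2\|_\infty$. There is a constant $K_0$, depending only on $\lambda^*$ and the norms of $F,C_\nu,H_\nu,Q,G$, such that \textup{(H3)} and \textup{(H4)} hold whenever $K_0\varrho^2\|R^{-1}\|_\infty<1$. The inequality in \eqref{old} implies \eqref{diss}.
\end{proposition}

For the converse, fix $T>0$ and $n\ge1$. The \emph{remaining data} are $m$, $\Gamma$, $x$ and all coefficients that have not been fixed. They are subject only to the assumptions of Section~\ref{sec:pf}, so the coefficients may depend on time.

\begin{theorem}\label{sharp}
\textup{(i)} Fix $F,H_1,H_2$ as in \textup{(H1)}. System \eqref{cc} has a solution for all remaining data if and only if $H_1=H_2=0$ and $F=\delta(t)I$ a.e., with a scalar function $\delta\ge0$.

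\textup{(ii)} Fix $F,H_1,H_2$ as in \textup{(H1)}. System \eqref{cc} has exactly one solution for all remaining data if and only if $F=H_1=H_2=0$ a.e.

\textup{(iii)} Fix $C_1,C_2$ as in \textup{(H1)}. System \eqref{cc} has a solution for all remaining data if and only if $C_1=C_2=0$ a.e.
\end{theorem}

\subsection{Solvability of the CC System: Covariance Approach}

The letter $K$ denotes constants that may change from line to line. We start with the key inequality.

\begin{lemma}\label{cov}
Let $l\in\mathcal X$, let $u$ be optimal for Problem \textup{(LLP)}, and let $(z,y,k)$ solve \eqref{fb}. Then, for every $t\in[0,T]$,
\[
\Cov(z(t),y(t))\ge0,\qquad\Var y(t)\le K\Var z(t).
\]
The constant $K$ depends only on $T$ and upper bounds for the norms of $A,B,C_\nu,D_\nu,Q,G,R^{-1}$.
\end{lemma}

\begin{proof}
Fix $t$. We resample the noise before $t$ and keep its later increments. On an extension of the probability space, take an independent copy $V$ of $W$ and set
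\[
W'(s)=V(s\wedge t)+W(s)-W(s\wedge t).
\]
Both $W$ and $W'$ are Brownian motions for the filtration of $(W,V)$. Let $(z',y',k',u',\beta')$ be the same functionals of $W'$ as $(z,y,k,u,\beta)$ are of $W$. Write $\Delta z=z-z'$, and similarly for the other processes. The pairs $(z(t),y(t))$ and $(z'(t),y'(t))$ are independent and have the same law. Hence
\begin{equation}\label{iid}
\begin{gathered}
\E\la\Delta z(t),\Delta y(t)\ra=2\Cov(z(t),y(t)),\\
\E|\Delta z(t)|^2=2\Var z(t),\qquad\E|\Delta y(t)|^2=2\Var y(t).
\end{gathered}
\end{equation}

Apply \eqref{vi} to $u$ with $\alpha=u'$ and $\mathcal K=\sigma(V)$. Apply it also to $u'$ with $\alpha=u$ and $\mathcal K=\sigma(W(s):s\le t)$, which is independent of $W'$. Adding the two inequalities gives
\[
\E\la\Delta u(s),\Delta\beta(s)\ra\le-\E|\Delta u(s)|_R^2\quad\text{for a.e. }s.
\]
On $[t,T]$ we have $dW'=dW$. On this interval the differences thus satisfy the differential equations and the terminal condition in \eqref{fb}, with $l=b=\sigma_\nu=0$. It\^o's formula yields
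\begin{align*}
\E\la\Delta z(t),\Delta y(t)\ra&=\E|\Delta z(T)|_G^2+\E\int_t^T\big[|\Delta z|_Q^2-\la\Delta u,\Delta\beta\ra\big]ds\\
&\ge\E\int_t^T|\Delta u|_R^2ds.
\end{align*}
This proves the first assertion. Combining the same inequality with the standard linear SDE and BSDE estimates, we get
\[
\E|\Delta y(t)|^2\le K\E\Big[|\Delta z(t)|^2+\int_t^T|\Delta u|^2ds\Big]\le K\E\big[|\Delta z(t)|^2+|\Delta z(t)||\Delta y(t)|\big].
\]
Young's inequality and \eqref{iid} give the second assertion.
\end{proof}

We next record three identities. Let $(z,y,k)$ solve \eqref{fb} with $l=\bar z$ and any $u\in\mathcal H$, and put $\zeta=z-\bar z$. Taking expectations and using It\^o's formula, we obtain
\begin{align}
\frac{d\bar y}{dt}&=-A^\top\bar y-\sum_\nu C_\nu^\top\bar k_\nu,\qquad\bar y(T)=0,\label{I0}\\
\frac d{dt}\E\la z,y\ra&=\la F\bar z+b,\bar y\ra+\sum_\nu\la H_\nu\bar z+\sigma_\nu,\bar k_\nu\ra+\E\la u,\beta\ra-\E|\zeta|_Q^2,\label{I1}\\
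\frac d{dt}\Cov(z,y)&=\sum_\nu\la(C_\nu+H_\nu)\bar z+\sigma_\nu,\bar k_\nu\ra+\E\la u,\beta\ra-\la B\bar u,\bar y\ra-\E|\zeta|_Q^2.\label{I2}
\end{align}
Also, $\E\la z(T),y(T)\ra=\E|\zeta(T)|_G^2\ge0$. Fix $\alpha_0\in\Gamma$. If \eqref{proj} holds, then \eqref{vi} gives
\begin{equation}\label{a0}
\E\la u,\beta\ra\le-\E|u|_R^2+\la\alpha_0,R\bar u+\bar\beta\ra.
\end{equation}

For $\theta\in[0,1]$, let (CC)$_\theta$ denote \eqref{cc} with $(Q,G)$ replaced by $(\theta Q,\theta G)$. The relations above hold for it with the same replacement, and the constant in Lemma~\ref{cov} is uniform in $\theta$.

\begin{lemma}\label{apriori}
Under assumption \textup{(a)} or \textup{(b)} of Theorem~\ref{main}, $\|u\|$ is bounded uniformly over $\theta\in[0,1]$ and all solutions of \textup{(CC)}$_\theta$.
\end{lemma}

\begin{proof}
\emph{Case (a).} Take $\delta$ and $\kappa$ from (H3). Since $\E\la z,y\ra=\la\bar z,\bar y\ra+\Cov(z,y)$, identity \eqref{I1} becomes
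\begin{equation}\label{weighted}
\begin{aligned}
\frac1w\frac d{dt}\big(w\,\E\la z,y\ra\big)={}&\la(F-\delta I)\bar z+b,\bar y\ra+\sum_\nu\la H_\nu\bar z+\sigma_\nu,\bar k_\nu\ra\\
&-\delta\Cov(z,y)+\E\la u,\beta\ra-\theta\,\E|\zeta|_Q^2.
\end{aligned}
\end{equation}
By Lemma~\ref{cov}, $\delta\Cov(z,y)\ge0$. The standard linear estimates give
\[
\sup_t\E(|z|^2+|y|^2)+\|k\|^2\le K(1+\|u\|^2).
\]
Integrate \eqref{weighted} over $[0,T]$ and use \eqref{a0}. The terms containing $x,b,\sigma_\nu$ or $\alpha_0$ grow at most linearly in $\|u\|$, so
\[
\E\int_0^Tw|u|_R^2dt\le\int_0^Tw\Big[\la(F-\delta I)\bar z,\bar y\ra+\sum_\nu\la H_\nu\bar z,\bar k_\nu\ra\Big]dt+K(1+\|u\|).
\]
By linearity, $(z,y,k)-(z^\circ,\theta y^\circ,\theta k^\circ)$ does not depend on $u$ and is bounded uniformly in $\theta$. The integral on the right is therefore at most $\theta\mathcal Q_\delta(u)+K(1+\|u\|)$. Now (H3) gives
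\[
(1-\kappa)\,\E\int_0^Tw|u|_R^2dt\le K(1+\|u\|),
\]
which bounds $\|u\|$.

\emph{Case (b).} Assume that $c:=\|C_1\|_\infty+\|C_2\|_\infty\le1$. The constants below are then independent of $C_1,C_2$ and $\theta$. Put $U(t)=\E\int_0^t|u|^2ds$. The forward equation and Lemma~\ref{cov} give
\begin{equation}\label{loc1}
\sup_{s\le t}\big(\E|z(s)|^2+\Var y(s)\big)\le K(1+U(t)).
\end{equation}
It\^o's formula for $|y-\bar y|^2$ on $[0,t]$ and Young's inequality show that
\[
\E\int_0^t|k|^2ds\le\Var y(t)+K\int_0^t(\Var y+\Var z)ds+\frac12\E\int_0^t|k|^2ds.
\]
Hence $\E\int_0^t|k|^2ds\le K(1+U(t))$.

Now integrate \eqref{I2} over $[0,t]$. The covariance is zero at time $0$ and nonnegative at time $t$. Using \eqref{a0}, and then Young's inequality with the bound on $k$, we find
\begin{align*}
U(t)&\le K\int_0^t\big[(1+|\bar u|)(1+|\bar y|)+(1+|\bar z|)|\bar k|\big]ds\\
&\le\frac12(1+U(t))+K\int_0^t(1+|\bar z|^2+|\bar y|^2)ds.
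\end{align*}
By \eqref{loc1} and Gronwall's inequality, $U(T)\le K(1+\|\bar y\|_\infty^2)$. On the other hand, \eqref{I0} gives $\|\bar y\|_\infty^2\le Kc^2\|k\|^2\le Kc^2(1+U(T))$. Thus $U(T)\le K_1+K_1c^2U(T)$ for some constant $K_1$. It suffices to choose $c_0\in(0,1]$ with $K_1c_0^2\le1/2$.
\end{proof}

We shall use the Leray--Schauder theorem in the following form, which is a translate of \cite[Theorem 11.6]{GT}. \emph{Let $\mathcal X$ be a Banach space. Let $\mathcal M:[0,1]\times\mathcal X\to\mathcal X$ be continuous and map bounded sets to relatively compact sets, and let $\mathcal M(0,\cdot)$ be constant. If the fixed points of the maps $\mathcal M(\theta,\cdot)$ are bounded uniformly in $\theta$, then $\mathcal M(1,\cdot)$ has a fixed point.}

\begin{proof}[Proof of existence and uniqueness in Theorem~\ref{main}]
For $v\in L^2(0,T;\R^m)$, let $\Lambda(v)\in\mathcal X$ be the solution of
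\[
\dot l=(A+F)l+Bv+b,\qquad l(0)=x.
\]
The affine map $\Lambda$ is continuous into $H^1(0,T;\R^n)$, and hence compact into $\mathcal X$.

Let $u[\theta,l]$ be the minimizer in Problem (LLP) with weights $(\theta Q,\theta G)$. The gradient of this cost is $Ru+\theta\hat\beta(u,l)$, where $\hat\beta(u,l)$ is computed from \eqref{fb} with weights $(Q,G)$. The map $\hat\beta:\mathcal H\times\mathcal X\to\mathcal H$ is continuous and affine. It is monotone in $u$, being the gradient of the convex state cost. Adding the variational inequalities for $u=u[\theta,l]$ and $u'=u[\theta',l']$ therefore gives
\[
\|u-u'\|\le\|R^{-1}\|_\infty\,\|\theta\hat\beta(u',l)-\theta'\hat\beta(u',l')\|.
\]
So $u[\cdot,\cdot]$ is continuous. Since $u[0,l']=\mathbf P_\Gamma[0]$ does not depend on $l'$, taking $\theta'=0$ shows that $u[\cdot,\cdot]$ is bounded on bounded sets.

Consequently $\mathcal M(\theta,l)=\Lambda(\E u[\theta,l])$ is continuous and compact, and $\mathcal M(0,\cdot)$ is constant. If $l=\mathcal M(\theta,l)$, the corresponding optimal state satisfies $\frac d{dt}(\bar z-l)=A(\bar z-l)$ and $\bar z(0)=l(0)$. Thus $\bar z=l$, and we have a solution of (CC)$_\theta$. Lemma~\ref{apriori} bounds all such $l$. The Leray--Schauder theorem now gives a solution of \eqref{cc}.

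Finally, assume (H4), and let $u$ be the difference of the controls of two solutions. The difference of the solutions is then $(z^\circ,y^\circ,k^\circ)$. Write $\beta^\circ$ for the associated process $\beta$. Two applications of \eqref{vi} give $\E\la u,\beta^\circ\ra\le-\E|u|_R^2$. Integrating \eqref{weighted} for the difference, with $\theta=1$, yields
\[
\E\int_0^Tw|u|_R^2dt\le\mathcal Q_\delta(u)-\int_0^Tw\delta\Cov(z^\circ,y^\circ)dt\le\kappa\,\E\int_0^Tw|u|_R^2dt.
\]
Hence $u=0$, and the two solutions coincide.
\end{proof}

\subsection{The $\varepsilon$-Nash Equilibrium Property}

Write $J_i$ for the functional $J$ built on the noise of agent $i$. The following estimate is standard; compare \cite[Lemmas 3.1--3.4]{LNW}. We give a version that does not require identical strategies.

\begin{lemma}\label{approx}
Let $u_j\in\mathcal U^{d,j}$ and $\|u_j\|\le M$ for all $j$, and put $l=\Lambda(\frac1N\sum_j\bar u_j)$. For every $i$ and every $u'\in\mathcal U^c$ with $\|u'\|\le M$,
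\[
|\mathcal J_i(u',u_{-i})-J_i(u';l)|\le K N^{-1/2},
\]
where $K$ depends only on $M$ and the data.
\end{lemma}

\begin{proof}
Let $x_1,\dots,x_N$ be the states under $(u',u_{-i})$. Sum the second-moment estimates for \eqref{state} and use $|x^{(N)}|^2\le\frac1N\sum_j|x_j|^2$. Gronwall's inequality gives $\sup_t\frac1N\sum_j\E|x_j|^2\le K$.

The drift of $x^{(N)}-l$ is $(A+F)(x^{(N)}-l)+B\xi$, where
\[
\xi=\frac1N\sum_j(u_j-\bar u_j)+\frac1N(u'-u_i).
\]
Independence of the $u_j$ gives $\|\xi\|\le MN^{-1/2}+2M/N$. The martingale part of $x^{(N)}-l$ is $1/N$ times a sum of orthogonal stochastic integrals, so its second moment is at most $K/N$. Thus $\sup_t\E|x^{(N)}-l|^2\le K/N$.

Let $z_i$ be the state in \eqref{fb} with control $u'$ and the noise of agent $i$. Subtracting the equations for $x_i$ and $z_i$ gives $\sup_t\E|x_i-z_i|^2\le K/N$. Since $\sup_t\E|z_i-l|^2\le K$, the claim follows by expanding the quadratic costs and applying the Cauchy--Schwarz inequality.
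\end{proof}

Part (i) of the next theorem completes the proof of Theorem~\ref{main}.

\begin{theorem}\label{nash}
Let \textup{(H1)} and \textup{(H2)} hold.

\textup{(i)} For every solution of \eqref{cc}, the profile $u^*=(u_1^*,\dots,u_N^*)$ is a $KN^{-1/2}$-Nash equilibrium, with $K$ independent of $N$.

\textup{(ii)} Conversely, suppose that along a sequence $N\to\infty$ there are decentralized $\varepsilon_N$-Nash equilibria $(u_i^N)_{i\le N}$ with $\varepsilon_N\to0$ and $\sup_{N,i}\|u_i^N\|<\infty$. Then \eqref{cc} has a solution.
\end{theorem}

\begin{proof}
(i) Here $l=\bar z=\Lambda(\bar u)$. By Lemma~\ref{approx}, $\mathcal J_i(u^*)$ is bounded uniformly in $i$ and $N$. Since $R\ge r_0I$, every deviation $u'$ that lowers the cost satisfies $\|u'\|\le M$, for some $M\ge\|u\|$ independent of $i$ and $N$. By \eqref{convex} and \eqref{vi}, with $\mathcal K$ generated by the noises of the other agents, $J_i(u_i^*;l)\le J_i(u';l)$. Applying Lemma~\ref{approx} to both sides proves the claim.

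(ii) Regard each $u_i^N$, a functional of $W_i^1$, as an element of $\mathcal U$. Put $l^N=\Lambda(\frac1N\sum_i\bar u_i^N)$. By compactness of $\Lambda$ we may assume that $l^N\to l$ in $\mathcal X$. Then $u[1,l^N]\to u[1,l]$ in $\mathcal H$. Use $u[1,l^N]$ as a deviation for agent $i$. Lemma~\ref{approx}, \eqref{convex} and \eqref{vi} give
\[
\frac{r_0}2\|u_i^N-u[1,l^N]\|^2\le J(u_i^N;l^N)-J(u[1,l^N];l^N)\le\varepsilon_N+KN^{-1/2}
\]
for all $i$. Hence $\frac1N\sum_i\bar u_i^N\to\E u[1,l]$ in $L^2$, and $l=\mathcal M(1,l)$.
\end{proof}

\subsection{Necessity of the Structural Conditions}

Throughout this subsection the control is scalar, and
\begin{equation}\label{simple}
A=Q=0,\qquad D_1=D_2=0,\qquad b=\sigma_2=0.
\end{equation}
We first describe the solutions on an initial interval without noise and on a final interval without control.

\begin{lemma}\label{ends}
Assume \eqref{simple} and $\sigma_1=0$, and consider a solution of \eqref{cc}.

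\textup{(i)} If $C_\nu+H_\nu=0$ on $[0,\tau)$ for $\nu=1,2$, then on that interval $z$ and $u$ are deterministic, $k=0$, and $y$ is a deterministic constant.

\textup{(ii)} Let $\dot P=-\sum_\nu C_\nu^\top PC_\nu$ and $P(T)=G$. If $B=0$ on $[\tau,T]$, then for $t\ge\tau$,
\[
y(t)=P(t)\zeta(t)+\int_t^T\sum_\nu C_\nu^\top P(C_\nu+H_\nu)\bar z\,ds.
\]
\end{lemma}

\begin{proof}
The centered state satisfies $\zeta(0)=0$ and
\[
d\zeta=B(u-\bar u)dt+\sum_\nu[C_\nu\zeta+(C_\nu+H_\nu)\bar z]dW^\nu.
\]

(i) Since $\bar u(t)\in\Gamma$, we may take $\alpha=\bar u$ in \eqref{vi}. Together with Lemma~\ref{cov} and \eqref{I2}, this gives
\[
0\le\Cov(z(\tau),y(\tau))=\E\int_0^\tau\la u-\bar u,\beta\ra dt\le-\E\int_0^\tau|u-\bar u|_R^2dt.
\]
So $u=\bar u$, and hence $\zeta=0$, on $[0,\tau]$. By Lemma~\ref{cov}, $y$ is deterministic there. Therefore $k=0$ and $y$ is constant.

(ii) By It\^o's formula, the stated expression solves the backward equation on $[\tau,T]$, with $k_\nu=P[C_\nu\zeta+(C_\nu+H_\nu)\bar z]$. The claim follows from uniqueness for linear BSDEs.
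\end{proof}

The first obstruction is a linear resonance, of the kind known for LQ games; see \cite[Section 7]{La}. Let $\Phi(t,s)$ be the transition matrix of $\dot l=Fl$.

\begin{lemma}\label{linear}
Assume \eqref{simple}, $\sigma_1=0$, $G=I$ and $\Gamma=\R$. Let $t_1\in(0,T)$. Suppose that either $C_1=C_2=0$ on $[0,t_1)$, or $C_1+H_1=C_2+H_2=0$ on $[0,t_1)$. Put
\[
\Pi=\int_{t_1}^T\sum_\nu C_\nu^\top P(C_\nu+H_\nu)\Phi(s,t_1)ds.
\]
If $\la q,\Pi q\ra<0$ for some $q\in\R^n$, then there are $B,R,x$ for which \eqref{cc} has no solution.
\end{lemma}

\begin{proof}
For small $h>0$, set
\[
B(s)=\Phi(s,t_1)q\,\mathbf 1_{[t_1-h,t_1)}(s),\qquad R=-\int_0^{t_1}\la B(s),\Pi q\ra ds,\qquad x=\Phi(0,t_1)q.
\]
The constant $R$ is positive if $h$ is small enough. Suppose that a solution exists, and put $\alpha=\int_{t_1-h}^{t_1}\bar u\,ds$. Then $\bar z(t_1)=(1+\alpha)q$, and Lemma~\ref{ends}(ii) gives $\bar y(t_1)=(1+\alpha)\Pi q$. By \eqref{I0} or Lemma~\ref{ends}(i), $\bar y$ is constant on $[0,t_1]$. Integrating $\bar u=-R^{-1}\la B,\bar y\ra$ over $[t_1-h,t_1]$ yields $\alpha=1+\alpha$, a contradiction.
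\end{proof}

For $F=\delta I$ and $H_\nu=0$, our examples use the constraint in an essential way. In the next two propositions we take $n=1$ and $C_2=0$, and we write $C,\sigma,W$ for $C_1,\sigma_1,W^1$. All processes are then adapted to $W^1$, and $\hat\beta=By$. Put $e(t,s)=\exp\int_s^t\delta(\tau)d\tau$ and $\xi^\pm=\max(\pm\xi,0)$.

\begin{proposition}\label{negative}
Let $n=1$, $H_1=H_2=0$ and $F=\delta$, where $\delta<0$ on a set of positive measure. There are remaining data, with $\Gamma=[0,\infty)$, for which \eqref{cc} has no solution.
\end{proposition}

\begin{proof}
Choose $0<t_1<t_2<T$ such that $\delta<0$ on a subset of $(t_1,t_2)$ of positive measure. Define
\[
\mathcal E(s)=e^{W(s)-W(t_1)-(s-t_1)/2},\qquad
Z=-\mathcal E(t_2)\Big[1+\int_{t_1}^{t_2}\mathcal E(s)^{-1}\delta(s)e(s,t_1)ds\Big].
\]

\emph{Step 1: $\gamma:=\E[\mathcal E(t_2)Z^+]$ is positive.} Approximating the indicator of $\{\delta<0\}$ in $L^1$, we find a continuous $\chi\ge0$ with $\chi(t_1)=0$ and $\int_{t_1}^{t_2}\chi(s)\delta(s)e(s,t_1)ds<0$. For large $\lambda$, the bracket in $Z$ is negative along the continuous path for which $\mathcal E^{-1}=1+\lambda\chi$. The bracket is a continuous functional of the path in the uniform norm, and Wiener measure has full support. Hence $\mathbb P(Z>0)>0$.

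\emph{Step 2: the data.} Let $h\in(0,1)$ be small, and put $t_3=t_2+h$ and $t_4=t_2+2h\le T$. With $r>0$ to be chosen last, take $x=-1$, $\sigma=0$, $G=h$, and
\begin{gather*}
B=-\mathbf 1_{[0,t_1)}+\mathbf 1_{[t_2,t_3)},\qquad R=r\mathbf 1_{[0,t_1)}+h^2\mathbf 1_{[t_1,T]},\\
C=\mathbf 1_{[t_1,t_2)}+\sqrt{h^{-1}\log(1/h)}\;\mathbf 1_{[t_3,t_4)}.
\end{gather*}
Suppose that \eqref{cc} has a solution. By Lemma~\ref{ends}(i), $y$ equals a constant $y_0$ on $[0,t_1]$, and $u=y_0^+/r$ there. Thus $z(t_1)=-\mu$, where
\begin{equation}\label{mu}
\mu=e(t_1,0)+\frac{y_0^+}r\int_0^{t_1}e(t_1,s)ds>0.
\end{equation}
On $[t_1,t_2]$ we have $dz=\delta\bar z\,dt+z\,dW$, and $\mathcal Ey$ is a martingale. With $Y=y(t_2)$, it follows that
\begin{equation}\label{y0}
z(t_2)=\mu Z,\qquad y_0=\E[\mathcal E(t_2)Y].
\end{equation}

\emph{Step 3: the second control interval.} We have $P(t_3)=1$ and $\int_{t_3}^{t_4}C^2P\,ds=1-h$. Lemma~\ref{ends}(ii) gives
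\begin{equation}\label{y3}
y(t_3)=\zeta(t_2)+\int_{t_2}^{t_3}(u-\bar u)dt+\pi_h\bar z(t_3),\qquad\pi_h=\int_{t_3}^{t_4}C^2P\,e(s,t_3)ds,
\end{equation}
and $\pi_h\to1$ as $h\to0$. On $[t_2,t_3]$ the process $y$ is a martingale and $u=y^-/h^2$. Multiply \eqref{y3} by $y(t_3)-Y$ and take expectations. The martingale property gives
\[
\E|y(t_3)-Y|^2=h^{-2}\int_{t_2}^{t_3}\E\big[(y(t)-Y)(y(t)^--Y^-)\big]dt\le0.
\]
So $y\equiv Y$ on this interval, and $\alpha:=\int_{t_2}^{t_3}u\,dt=Y^-/h$. Moreover,
\[
\bar z(t_3)=e(t_3,t_2)\bar z(t_2)+\lambda_h\bar\alpha,\qquad\lambda_h=\frac1h\int_{t_2}^{t_3}e(t_3,s)ds\to1.
\]
Equation \eqref{y3} now reads
\[
Y-\frac{Y^-}h=X,\qquad X:=\mu Z+\big(\pi_he(t_3,t_2)-1\big)\mu\bar Z+(\pi_h\lambda_h-1)\bar\alpha.
\]
Solving for $Y$, we obtain
\[
Y=X^+-\frac h{1+h}X^-,\qquad\alpha=\frac{X^-}{1+h}.
\]

\emph{Step 4: the contradiction.} We have $|X-\mu Z|\le\omega_h(\mu+\bar\alpha)$, where $\omega_h\to0$ as $h\to0$, and $\omega_h$ depends neither on $r$ nor on the solution. From $\bar\alpha\le\E|X|\le\mu\E|Z|+\omega_h(\mu+\bar\alpha)$ we get $\bar\alpha\le K\mu$ for small $h$. Consequently $Y/\mu\to Z^+$ in $L^2$ as $h\to0$, uniformly over $r$ and all solutions. By \eqref{y0}, we can fix $h$ so that $y_0\ge\gamma\mu/2$ for every $r$ and every solution. Now choose $0<r\le\frac\gamma2\int_0^{t_1}e(t_1,s)ds$. Then \eqref{mu} gives $\mu\ge e(t_1,0)+\mu$, which is impossible.
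\end{proof}

\begin{proposition}\label{two}
Let $n=1$, $H_1=H_2=0$ and $F=\delta\ge0$, where $\delta$ is not a.e.\ zero. There are remaining data, with $\Gamma=[-1,1]$, for which \eqref{cc} has at least two solutions.
\end{proposition}

\begin{proof}
Choose $0<t_1<t_2<T$ such that $\varphi(t)=e(t,t_1)$ is not constant on $[t_1,t_2]$. In this proof, integrals without limits are over $[t_1,t_2]$.

\emph{Step 1: choice of constants.} By the strict Cauchy--Schwarz inequality, there is a number $\lambda$ with
\[
\frac{\int\varphi\,dt}{t_2-t_1}<\lambda<\frac{\int\varphi^2dt}{\int\varphi\,dt}.
\]
Put $\sigma=(\lambda-\varphi)\mathbf 1_{[t_1,t_2)}$. Then $\int\sigma\,dt>0$ and $\int\varphi\sigma\,dt<0$. For $\mu\ge0$, define
\[
L(\mu)=\int(\mu\varphi+\sigma)dt>0,\qquad\xi_\mu=\int(\mu\varphi+\sigma)dW.
\]
Fix $\mu_1>0$ so small that $\Var\xi_{\mu_1}<\Var\xi_0$. Both variables are centered Gaussian, so $\mathbb P(|\xi_{\mu_1}|>M)/\mathbb P(|\xi_0|>M)\to0$ as $M\to\infty$. We can therefore choose first $M$ large and then $\epsilon\in(0,1)$ small so that
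\begin{equation}\label{gdec}
g(\mu_1)<g(0),\qquad\text{where}\quad g(\mu)=L(\mu)\big[\epsilon+(1-\epsilon)\mathbb P(|\xi_\mu|>M)\big].
\end{equation}

Let $f$ be the odd continuous function with slope $\epsilon$ on $[-M,M]$ and slope $1$ elsewhere. It satisfies
\begin{equation}\label{f}
f(s)=s+(1-\epsilon)M\,\mathbf P_\Gamma\Big[-\frac{f(s)}{\epsilon M}\Big].
\end{equation}
For $\xi\in L^2$, let $c(\xi)$ be the unique number with $\E f(\xi-c(\xi))=0$. The bounds on the slope of $f$ imply $|c(\xi)-c(\xi')|\le\epsilon^{-1}\E|\xi-\xi'|$. By symmetry, $c(\xi_\mu)=0$.

\emph{Step 2: solutions on $[t_1,T]$.} Take $G=1$ and $C=\eta\mathbf 1_{[t_1,t_2)}$ with $\eta>0$. On $[t_1,t_2)$ let $B=0$ and $R=1$. On $[t_2,T]$ let $B=(1-\epsilon)M/(T-t_2)$ and $R=\epsilon MB$.

Start from $z(t_1)=\mu/\eta$. On $[t_1,t_2]$ we have $u=0$ and
\[
d\zeta=(\eta\zeta+\mu\varphi+\sigma)dW,\qquad\zeta(t_1)=0.
\]
Put $Y=f(\zeta(t_2)-c(\zeta(t_2)))$. On $[t_2,T]$ set $y\equiv Y$, $k=0$ and $u\equiv\mathbf P_\Gamma[-Y/(\epsilon M)]$, which is \eqref{proj}. By \eqref{f},
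\[
Y=\zeta(t_2)-c(\zeta(t_2))+\int_{t_2}^TBu\,dt.
\]
Since $\E Y=0$, subtracting expectations gives $Y=\zeta(T)$. So the terminal condition holds.

Solving the linear BSDE on $[t_1,t_2]$ completes a solution on $[t_1,T]$. The variable $Y$ depends only on the increments of $W$ after $t_1$. Hence $y(t_1)$ is the constant
\[
g_\eta(\mu)=\E[\mathcal E_\eta Y]=\E[(\mathcal E_\eta-1)Y],\qquad\mathcal E_\eta=e^{\eta(W(t_2)-W(t_1))-\eta^2(t_2-t_1)/2}.
\]
As $\eta\to0$, we have in $L^2$ the limits $\zeta(t_2)\to\xi_\mu$, $Y\to f(\xi_\mu)$ and $(\mathcal E_\eta-1)/\eta\to W(t_2)-W(t_1)$. Gaussian integration by parts then gives
\[
g_\eta(\mu)/\eta\longrightarrow L(\mu)\,\E f'(\xi_\mu)=g(\mu).
\]
By \eqref{gdec}, we may fix $\eta>0$ such that $g_\eta(\mu_1)<g_\eta(0)$.

\emph{Step 3: a common initial state.} Define
\[
\rho=\frac{\mu_1/\eta}{g_\eta(0)-g_\eta(\mu_1)}>0,\qquad x=\frac{\rho\,g_\eta(0)}{e(t_1,0)}.
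\]
On $[0,t_1)$ take $B=B_0>0$ and $R=R_0:=\rho^{-1}B_0^2\int_0^{t_1}e(t_1,s)ds$. For $\mu\in\{0,\mu_1\}$, set $y\equiv g_\eta(\mu)$, $k=0$ and $u\equiv-B_0g_\eta(\mu)/R_0$ on this interval. If $B_0$ is large, both controls lie in $[-1,1]$, so \eqref{proj} holds. The state reached at $t_1$ is
\[
e(t_1,0)x-\rho\,g_\eta(\mu)=\mu/\eta.
\]
Joining these pieces to those of Step 2 gives two solutions of \eqref{cc} with different values of $z(t_1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sharp}]
Sufficiency in (i) and (iii) follows from Theorem~\ref{main}. So does sufficiency in (ii), because (H3) and (H4) then hold with $\delta=0$. We prove necessity.

(i) Suppose first that $S=\sum_\nu H_\nu^\top H_\nu$ is not a.e.\ zero. Take a Lebesgue point $t_1\in(0,T)$ of $S$ with $S(t_1)\ne0$, and let $C_\nu=-\frac12H_\nu\mathbf 1_{[t_1,t_1+\tau)}$. As $\tau\to0$, both $P(s)$ and $\Phi(s,t_1)$ tend to $I$ uniformly on this interval. Thus $\Pi/\tau\to-\frac14S(t_1)$, and Lemma~\ref{linear} applies.

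Suppose next that $H_1=H_2=0$, but that $F$ is not a.e.\ a multiple of $I$. Then $\Phi(t_2,t_1)$ is not a multiple of $I$ for some $0<t_1<t_2<T$. Otherwise, differentiation in $t_2$ would show that $F$ is a.e.\ a multiple of $I$. Hence there is a vector $q$ such that $q$ and $\Phi(t_2,t_1)q$ are linearly independent. Choose $p$ with $\la p,q\ra=1$ and $\la p,\Phi(t_2,t_1)q\ra=-1$. Let $C_1=pp^\top\mathbf 1_{[t_2,t_2+\tau)}$ and $C_2=0$. Then $\la q,\Pi q\ra/\tau\to-|p|^2$ as $\tau\to0$, and Lemma~\ref{linear} applies again.

The case that remains is $H_1=H_2=0$ and $F=\delta I$, with $\delta<0$ on a set of positive measure. Place the data of Proposition~\ref{negative} in the first coordinate, and set all other entries of $x,B,C_1,\sigma_1,G$ equal to zero. The other coordinates of $z,y,k$ vanish, so \eqref{cc} reduces to the scalar system. It has no solution.

(ii) By (i), we must have $H_1=H_2=0$ and $F=\delta I$ with $\delta\ge0$. Proposition~\ref{two}, with the same embedding, forces $\delta=0$ a.e.

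(iii) Suppose that $(C_1,C_2)$ is not a.e.\ zero. Choose $t_1\in(0,T)$ such that it is not a.e.\ zero on $[t_1,T]$. Take $F=0$, with $H_\nu=-C_\nu$ on $[0,t_1)$ and $H_\nu=-2C_\nu$ on $[t_1,T]$. When $G=I$ we have $P\ge I$. The matrix $\Pi=-\int_{t_1}^T\sum_\nu C_\nu^\top PC_\nu\,ds$ is therefore negative semidefinite and nonzero. Lemma~\ref{linear} completes the proof.
\end{proof}

\begin{remark}
The Riccati approach of \cite{LNW} for $\Gamma=\R^m$ assumes $F=\delta I$ and $H=\widetilde H=\widetilde C=0$, with a constant $\delta$ of either sign. Proposition~\ref{negative} shows that the sign matters once constraints are allowed, however small $|\delta|$ is. Proposition~\ref{two} shows that no criterion implying uniqueness, such as a contraction or monotonicity condition, can cover case (a) of Theorem~\ref{main}.
\end{remark}

\section{Applications}\label{sec:app}

In Example~\ref{ex} the coefficient of the agent's own state in the drift is $A-a$, while $F=a\ge0$ and $H=\widetilde H=0$. For $\Gamma=[0,\infty)$, the CC system is
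\begin{equation}\label{bank}
\left\{\begin{aligned}
dz&=[(A-a)z+a\bar z+Bu+b]dt+[Cz+Du+\sigma]dW^1+[\widetilde Du+\widetilde\sigma]dW^2,\\
dy&=-[(A-a)y+Ck_1+\epsilon(z-\bar z)]dt+k_1dW^1+k_2dW^2,\\
u&=r^{-1}\big(\E[By+Dk_1+\widetilde Dk_2\,|\,\mathcal W_t]\big)^-,\\
z(0)&=x,\qquad y(T)=c\,(z(T)-\bar z(T)).
\end{aligned}\right.
\end{equation}

\begin{theorem}
Let $T,r>0$ and $a,\epsilon,c\ge0$, and let all other parameters of Example~\ref{ex} be arbitrary real numbers. Then \eqref{bank} has a solution, and every solution gives a decentralized $O(N^{-1/2})$-Nash equilibrium. The solution is unique if $a=0$ or $C=0$.
\end{theorem}

\begin{proof}
Theorem~\ref{main}(a) applies with $\delta=a$. If $a=0$, then $\mathcal Q_0=0$. If $C=0$, then $\bar y^\circ=0$ by \eqref{I0}, and again $\mathcal Q_0=0$. In both cases (H4) holds with $\delta=0$.
\end{proof}

For instance, the unconstrained simulations in \cite{LNW} use $A=3.2$, $a=1.5$ and $C=0.6$. These values violate $2A<a-3C^2$, so the constrained model with the same parameters is not covered by \eqref{old}. It is covered by the theorem above.

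\section{Conclusions}\label{sec:con}

A covariance inequality gives a priori bounds for the constrained CC system without smallness or dissipativity, provided that the average acts on the dynamics only through a nonnegative scalar drift coefficient, or that the diffusion has no term in the agent's own state. These are exactly the conditions on $(F,H,\widetilde H)$ and on $(C,\widetilde C)$, respectively, under which the system is solvable for all remaining data. The counterexamples use time-dependent coefficients. We have not determined the corresponding classes when all coefficients are constant, nor whether \eqref{bank} can have several solutions when $a>0$ and $C\ne0$.

\appendix
\section{Appendix}

\begin{proof}[Proof of Proposition~\ref{contain}]
The last assertion follows from $(s+t)^2+s^2\le3s^2+2t^2$, because the Frobenius norms used in \cite{LNW} dominate the operator norms. Put
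\[
\delta_-=2\lambda^*+2\|F\|_\infty+\sum_\nu(\|C_\nu\|_\infty+\|H_\nu\|_\infty)^2,\qquad
\delta_+=-2\lambda^*-\sum_\nu\|C_\nu\|_\infty^2.
\]
Condition \eqref{diss} says that $\delta_-<\delta_+$. Take $\delta=(\delta_-+\delta_+)/2$, which is nonnegative. Choose $\epsilon\in(0,1)$ so that
\[
\delta_-+\epsilon\le\delta-\epsilon,\qquad\delta+2\lambda^*+(1-\epsilon)^{-1}\sum_\nu\|C_\nu\|_\infty^2\le-2\epsilon.
\]
We omit the superscript $\circ$. Constants depend only on the quantities allowed for $K_0$.

It\^o's formula and Young's inequality give
\[
\frac d{dt}\E|z|^2\le(\delta_-+\epsilon)\E|z|^2+K\varrho^2\E|u|^2.
\]
Multiplying by $w=e^{-\delta t}$ and integrating, we obtain
\begin{equation}\label{A1}
w(T)\E|z(T)|^2+\epsilon\,\E\int_0^Tw|z|^2dt\le K\varrho^2\,\E\int_0^Tw|u|^2dt.
\end{equation}
Next apply It\^o's formula to $w|y|^2$, and use
\begin{gather*}
2|C_\nu||y||k_\nu|\le(1-\epsilon)|k_\nu|^2+(1-\epsilon)^{-1}|C_\nu|^2|y|^2,\\
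2|Q||y||z-\bar z|\le\epsilon|y|^2+K|z-\bar z|^2.
\end{gather*}
This yields
\begin{equation}\label{A2}
\epsilon\,\E\int_0^Tw(|y|^2+|k|^2)dt\le|G|^2w(T)\E|z(T)|^2+K\,\E\int_0^Tw|z|^2dt.
\end{equation}
By \eqref{A1}, \eqref{A2} and the Cauchy--Schwarz inequality,
\[
|\mathcal Q_\delta(u)|+\int_0^Tw\delta\,|\Cov(z,y)|dt\le K_0\varrho^2\,\E\int_0^Tw|u|^2dt\le K_0\varrho^2\|R^{-1}\|_\infty\,\E\int_0^Tw|u|_R^2dt.
\]
Both (H3) and (H4) follow.
\end{proof}

\end{document}
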